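# On the Optimal Quantile Bound for the Truncation Error of Completely Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract** The Ferguson and Klass series lists the jumps of a completely random measure (CRM) in decreasing order. An argument of Brix, applied by Arbel and Prünster to the superposed gamma process, bounds the tail of the series by a sum of quantiles of the discarded jumps, at levels that decrease geometrically. In this paper we ask how far this bound can be improved over the class of almost surely finite homogeneous CRMs. First, we construct examples that limit the coverage of any bound of this form. Second, we show that the limit is attained. For $\epsilon\le1/2$, the sum of the upper $\epsilon$-quantiles of the jumps beyond the $M$-th bounds the error left by $M+6$ jumps with probability at least $(1-\epsilon)^2$, whatever the Lévy intensity. As $M\to\infty$ this constant is optimal, even if six is replaced by $o(\sqrt M)$. The statement is false for $\epsilon>1/2$, and false for small $\epsilon$ if six is replaced by zero. For the superposed gamma process we deduce an explicit bound with the optimal exponential rate.

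**Keywords** Bayesian Nonparametrics · Completely random measures · Ferguson and Klass algorithm · Quantile bounds · Superposed gamma process · Trimmed subordinators

## 1 Introduction

Many priors in Bayesian Nonparametrics are built from completely random measures (CRMs) [12]. They are often simulated by keeping the $M$ largest jumps in the series of Ferguson and Klass [9]. These jumps are $J_j=N^{-1}(\xi_j)$, where $N$ is the tail of the Lévy intensity and $\xi_1<\xi_2<\cdots$ are the points of a unit rate Poisson process. Choosing $M$ requires control of the discarded mass $T_M=\sum_{j>M}J_j$.

Let $q_j(\epsilon)$ be the $\epsilon$-quantile of $\xi_j$, so that $N^{-1}(q_j(\epsilon))$ is an upper $\epsilon$-quantile of $J_j$. A union bound gives
$$
\mathbb P\Big(T_M\le\sum_{j>M}N^{-1}\big(q_j(\epsilon2^{M-j})\big)\Big)\ge1-\epsilon .\tag{1}
$$
Brix [4, Theorem A.1] used this argument for the generalized gamma process. Arbel and Prünster applied it to the stable-beta process [2] and to the superposed gamma process [3]. They observe in [3] that the outcome is very conservative, and mention exact quantiles and concentration of measure as possible remedies.

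Other work on the truncation error includes bounds on the marginal law of the data [5, 14] and limit laws for $T_M$ under regularity conditions on $N$ [11]. The appeal of (1) is that one sequence of quantiles serves every CRM, at any given $M$. We look for the best inequality with this property.

The natural candidate uses the same level $\epsilon$ for every jump. A union bound cannot deliver it, since by the law of the iterated logarithm the event $\{\xi_j\ge q_j(\epsilon)\text{ for all }j>M\}$ has probability zero. Nor are quantiles subadditive in general (see, e.g., [6]). Bounds valid under arbitrary dependence replace them by tail means [15], which can be larger by an arbitrary factor. We prove that nevertheless, for every almost surely finite homogeneous CRM, every $M\ge0$ and every $\epsilon\le1/2$,
$$
\mathbb P\Big(T_{M+6}\le\sum_{j>M}N^{-1}\big(q_j(\epsilon)\big)\Big)\ge(1-\epsilon)^2,\tag{2}
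$$
and that no larger constant works for all $M$. The square comes from two sources of error: the first few discarded jumps, and the accumulation of very small ones. These two sources are familiar from limit theorems for trimmed sums [7, 10] and trimmed subordinators [11]. The main work here is to show that, without asymptotics or regularity conditions, nothing worse can happen.

Sect. 2 fixes the notation and collects some tools. Sect. 3 states the main result. We give the examples in Sect. 3.1, prove the matching bound in Sect. 3.2, and return to the superposed gamma process in Sect. 3.3.

## 2 Completely Random Measures and Poisson Sums

### 2.1 Ferguson and Klass Series

Throughout, a CRM is almost surely finite and homogeneous, without drift or fixed atoms. Its Lévy intensity is $a\rho(\mathrm dv)P_0(\mathrm dx)$, with $P_0$ a probability measure. Put $N(v)=a\rho([v,\infty))$ and
$$
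f(t)=N^{-1}(t)=\sup\{v>0:N(v)>t\},\qquad T_M=\sum_{j>M}f(\xi_j),
$$
with $\sup\emptyset=0$. The function $f:(0,\infty)\to[0,\infty)$ is nonincreasing and right-continuous, and $\int_1^\infty f<\infty$. Every such function comes from a CRM. We write $\Pi(t)=\#\{j:\xi_j\le t\}$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$.

### 2.2 Poisson Quantiles

For $t,k>0$ let
$$
H(t,k)=k\log(k/t)-k+t=\sup_{u\in\mathbb R}\{uk-t(e^u-1)\},\qquad \zeta(t,k)=\operatorname{sign}(k-t)\sqrt{2H(t,k)}.\tag{3}
$$
The function $H$ is convex and homogeneous of degree one, hence subadditive. It increases in $k$ for $k\ge t$. The Poisson limit of the binomial inequalities of Alfers and Dinges [1] and Zubkov and Serov [18] is
$$
\mathbb P(\xi_{k+1}\le t)\le\bar\Phi(\zeta(t,k))\le\mathbb P(\xi_k\le t),\qquad t>0,\ k=1,2,\dots\tag{4}
$$
Given $z\ge0$ and a real $k>0$, define $b_k$ by $\zeta(b_k,k)=z$. By (4), $q_j(\bar\Phi(z))\le b_j$. Let $R$ be the inverse of $k\mapsto b_k$, and put
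$$
\ell(t)=\log\frac{R(t)}t,\qquad h(u)=u-1+e^{-u},\qquad \omega(u)=\Big(2\int_0^1(1-v)e^{-uv}\,\mathrm dv\Big)^{-1/2}.
$$
The function $\omega$ is positive and increasing on $\mathbb R$, and $2h(u)=u^2/\omega(u)^2$.

**Lemma 1** *Let $z>0$.*

1. *For $u\ge0$, we have $2h(u)\ge(1-e^{-u})^2$ and $\omega(u)^2\le1+u/2$.*
2. *With $u=\log(k/t)$, we have $\zeta=\sqrt k\,u/\omega(u)$ and $\partial_k\zeta=\omega(u)/\sqrt k$. The map $t\mapsto\zeta(t,k)$ is a decreasing convex bijection from $(0,\infty)$ onto $\mathbb R$.*
3. *The function $R$ is increasing and concave, $\ell$ is decreasing, and $R\ell$ is increasing. Moreover $1\le e^{\ell/2}\le R'\le e^{\ell}$ and $b_k\ge k-z\sqrt k$.*

*Proof* The function $2h(u)-(1-e^{-u})^2$ vanishes at $0$ and has derivative $2(1-e^{-u})^2$. The bound on $\omega$ is equivalent to the elementary inequality $(2+u)e^{-u}\ge2-u$.

The formulas in part 2 follow from $H=kh(u)$ and $\partial_kH=u$. Also $-\partial_t\zeta=k^{-1/2}\omega(u)(e^u-1)/u$, which is positive and increasing in $u$. This gives convexity.

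For part 3, implicit differentiation gives $R'=(e^\ell-1)/\ell=\int_0^1e^{v\ell}\,\mathrm dv$, hence the bounds on $R'$. Since $Rh(\ell)=z^2/2$, the function $\ell$ decreases, and so does $R'$. Next, $R\ell=z^2/2+R-t$ increases. Finally $z^2=2kh(\log(k/b_k))\ge k(1-b_k/k)^2$ by part 1. $\square$

### 2.3 Tails of Poisson Sums

Let $g:(0,\infty)\to[0,B]$ be measurable with $0<\int g<\infty$, and put
$$
Y=\sum_jg(\xi_j),\qquad\psi(\lambda)=\int(e^{\lambda g}-1),\qquad I(x)=\sup_{\lambda\ge0}\{\lambda x-\psi(\lambda)\}.\tag{5}
$$
For $x>\int g$ the supremum is attained at the unique $\lambda>0$ with $\psi'(\lambda)=x$, and
$$
I(x)=\int_0^\lambda u\,\psi''(u)\,\mathrm du=\int H(1,e^{\lambda g}).\tag{6}
$$
Korolev and Shevtsova [13] show that the Kolmogorov distance between a standardized compound Poisson variable and the standard normal is at most $0.31\,\sigma^{-3}$ times the third absolute moment of its Lévy measure, where $\sigma^2$ is its variance. For jumps in $[0,B]$ the distance is therefore at most $0.31B/\sigma$. Removing the small jumps and passing to the limit extends this to sums such as $Y$.

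The next lemma uses the classical combination of exponential tilting and the Berry–Esseen theorem, as in [8, 17].

**Lemma 2** *If $x\ge\int g$, then $\mathbb P(Y>x+2B)\le\bar\Phi\big(\sqrt{2I(x)}\big)$.*

*Proof* Write $r=\sqrt{2I}$ and $x_1=x+2B$. Let $\psi'(\lambda)=x_1$ and $\sigma^2=\psi''(\lambda)$. Since $\psi''$ increases, (6) gives $r(x_1)\le\lambda\sigma$. The same bound at intermediate points gives $r'=I'/r\ge1/\sigma$ on $(x,x_1]$. Hence $r(x_1)-r(x)\ge2B/\sigma$.

Under the law tilted by $e^{\lambda Y-\psi(\lambda)}$, the variable $Y$ is a Poisson sum with jumps in $[0,B]$, mean $x_1$ and variance $\sigma^2$. The function $u\mapsto e^{-\lambda u}\mathbf 1_{\{u>0\}}$ is a mixture of indicators of intervals. Therefore
$$
\mathbb P(Y>x_1)\le e^{-I(x_1)}\Big(e^{\lambda^2\sigma^2/2}\bar\Phi(\lambda\sigma)+\frac{0.62B}\sigma\Big)\le\bar\Phi(r(x_1))+\frac{2B}\sigma\varphi(r(x_1))\le\bar\Phi(r(x)).
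$$
The middle step uses that $e^{u^2/2}\bar\Phi(u)$ decreases and that $0.62\sqrt{2\pi}<2$. $\square$

## 3 Optimal Quantile Bound for the Truncation Error

For integers $M,c\ge0$, the worst-case coverage with $c$ spare jumps is
$$
\mathcal C_{M,c}(\epsilon)=\inf\mathbb P\Big(T_{M+c}\le\sum_{j>M}f(q_j(\epsilon))\Big),
$$
where the infimum is over all CRMs.

**Theorem 1** *Let $M\ge0$.*

1. *If $0<\epsilon\le1/2$ and $c\ge6$, then*
$$
(1-\epsilon)^2\le\mathcal C_{M,c}(\epsilon)\le(1-\epsilon)\,\mathbb P\big(\xi_{M+c+1}>q_{M+1}(\epsilon)\big).
$$
*In particular, $\mathcal C_{M,c}(\epsilon)\to(1-\epsilon)^2$ as $M\to\infty$ with $6\le c=o(\sqrt M)$.*
2. *If $1/2<\epsilon<1$, then $\mathcal C_{M,c}(\epsilon)=0$ for every $c$.*
3. *As $\epsilon\to0$ with $M$ fixed, $\mathcal C_{M,0}(\epsilon)\le1-3\epsilon+o(\epsilon)$.*

Thus (2) needs at least one spare jump. We do not know whether fewer than six suffice.

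### 3.1 Limits to Improvement

The examples are superpositions of Poisson processes with different jump sizes. If $f=\sum_iw_i\mathbf 1_{(0,t_i)}$, then $T_M=\sum_iw_i(\Pi(t_i)-M)_+$ almost surely. The first example applies to an arbitrary sequence of nodes in place of the quantiles.

**Proposition 1** *For all $M,c\ge0$ and every positive nondecreasing sequence $(u_j)_{j>M}$,*
$$
\inf\mathbb P\Big(T_{M+c}\le\sum_{j>M}f(u_j)\Big)\le\mathbb P(\xi_{M+c+1}>u_{M+1})\,\liminf_{n\to\infty}\mathbb P(\xi_n>u_n),
$$
*where the infimum is over all CRMs.*

*Proof* For $n>M+1$ put $s=u_{M+1}$, $t=u_n$ and $f=n\mathbf 1_{(0,s)}+\mathbf 1_{(0,t)}$. Then $\sum_{j>M}f(u_j)\le n-1-M$. If $T_{M+c}$ does not exceed this value, then $\Pi(s)\le M+c$ and $\Pi(t)-\Pi(s)\le n+c-1$. These events are independent, with probabilities $\mathbb P(\xi_{M+c+1}>s)$ and $\mathbb P(\xi_{n+c}+s>u_n)$. By the central limit theorem, the Kolmogorov distance between $\xi_{n+c}+s$ and $\xi_n$ tends to zero as $n\to\infty$. $\square$

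With $u_j=q_j(\epsilon)$, this is the upper bound in part 1 of Theorem 1. By the central limit theorem, that bound tends to $(1-\epsilon)^2$ when $c=o(\sqrt M)$.

*Proof of parts 2 and 3 of Theorem 1* Write $q_j=q_j(\epsilon)$. Let $\epsilon=\bar\Phi(z)$ with $z<0$. The central limit theorem gives $\#\{j:q_j<t\}=t+z\sqrt t+o(\sqrt t)$. Fix $k$ and take $f=\sum_{i=1}^kn^{-i/2}\mathbf 1_{(0,n^i)}$. As $n\to\infty$, the variables $n^{-i/2}(\Pi(n^i)-n^i)$ converge jointly to independent standard normals. Hence $T_{M+c}-\sum_{j>M}f(q_j)$ converges in law to a normal variable with mean $-kz$ and variance $k$. So $\mathcal C_{M,c}(\epsilon)\le\Phi(z\sqrt k)$, and part 2 follows by letting $k\to\infty$.

For part 3, let $f$ equal $6$ on $(0,q_{M+1})$, $3$ on $[q_{M+1},q_{M+2})$, $2$ on $[q_{M+2},q_{M+3})$, and $0$ afterwards. Then $\sum_{j>M}f(q_j)=5$. Each of the events $\{\xi_{M+i}<q_{M+i}\}$, $i=1,2,3$, has probability $\epsilon$ and implies $T_M\ge6$. For fixed $j<k$,
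$$
\mathbb P(\xi_j<q_j,\ \xi_k<q_k)\le\epsilon\,\mathbb P(\xi_k-\xi_j<q_k)=o(\epsilon).
$$
The union of the three events therefore has probability $3\epsilon-o(\epsilon)$. $\square$

*Remark* The same conclusions hold among CRMs with infinitely many jumps. Replace $f(t)$ by $f(t)+\delta e^{-t}$ and let $\delta\downarrow0$, noting that $\sum_je^{-q_j}<\infty$.

### 3.2 Bound in Probability

We prove a slightly stronger form of (2).

**Proposition 2** *For every CRM, every $z\ge0$ and every integer $M\ge1$,*
$$
\mathbb P(T_{M+5}\le X)\ge\Phi(z)^2,\qquad\text{where }X=\int_M^\infty f(b_k)\,\mathrm dk .
$$

For $\epsilon=\bar\Phi(z)$ we have $\int_{M+1}^\infty f(b_k)\,\mathrm dk\le\sum_{j>M}f(b_j)\le\sum_{j>M}f(q_j(\epsilon))$. So Proposition 2, applied with $M+1$, completes the proof of Theorem 1. By Lemma 1 it also gives the explicit form
$$
\mathbb P\Big(T_{M+6}\le\sum_{j>M}N^{-1}\big(j-z\sqrt j\big)\Big)\ge\Phi(z)^2\qquad\text{for }M\ge z^2 .
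$$

The proof bounds the failure probability by the Gaussian measure of a planar region. Apart from a thin exceptional part, this region is compared with the complement of the quadrant $(-\infty,z]^2$, one circle at a time. The spare jumps pay for the exceptional part.

*Proof* We may assume $z>0$, since $X$ decreases to its value at $z=0$ as $z\downarrow0$. We may also assume $f>0$, by adding $\delta e^{-t}$ and letting $\delta\downarrow0$. Put
$$
m=M+4\ge5,\qquad s_0=b_{m-1},\qquad s_1=b_m,\qquad z_0=\zeta(s_0,m)>z .
$$
Let $y\mapsto s(y)$ be the inverse of $\zeta(\cdot,m)$. It is decreasing and convex, with $s(z_0)=s_0$, $s(z)=s_1$ and $s(0)=m$.

Let $F$ be the measure with $F((t,\infty))=f(t)$. For $s,t\ge s_1$ put
$$
L(t)=R(t)-m+2,\qquad x(s)=\int_{(s,\infty)}L\,\mathrm dF,\qquad x=x(s_1).
$$
By Fubini's theorem, $x=\int_{s_1}^\infty fR'+2f(s_1)=\int_m^\infty f(b_k)\,\mathrm dk+2f(s_1)<\infty$. Since $f$ is nonincreasing and $R'\ge1$,
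$$
X\ge x+2f(s_1),\qquad X\ge\int_{s_0}^\infty f+2f(s_0).\tag{7}
$$

*Step 1: Chernoff exponents.* For $s_1\le s\le s^*$, let $\psi_{s,s^*}$ and $I_{s,s^*}$ be the functions (5) for $g=\min\{f,f(s^*)\}\mathbf 1_{(s,\infty)}$. If $\Lambda$ is nondecreasing and absolutely continuous with $\Lambda(s)=0$, Fubini's theorem gives
$$
\int_s^\infty g\Lambda'=\int_{(s^*,\infty)}\Lambda\,\mathrm dF.\tag{8}
$$
Since $t-s\le R(t)-m<L(t)$, the choice $\Lambda(t)=t-s$ shows that $\int g<x(s^*)$.

Let $\hat x\ge x(s^*)$ and let $\lambda>0$ attain $I_{s,s^*}(\hat x)$. Call $\Lambda(t)=\int_s^te^{\lambda g}$ the *optimal path*. By (8), (6) and Jensen's inequality,
$$
\int_{(s^*,\infty)}\Lambda\,\mathrm dF=\hat x,\qquad I_{s,s^*}(\hat x)=\int_s^\infty H(1,\Lambda')\ge H(t-s,\Lambda(t))\quad\text{for all }t>s.\tag{9}
$$
The first identity shows that $\Lambda(t)\ge L(t)$ for some $t>s^*$. For this $t$ we have $I_{s,s^*}(\hat x)\ge H(t-s,R(t)-m)$. If $s\ge m$, the right side is at least $H(t-s,R(t)-s)$. Subadditivity, together with $H(t,R(t))=z^2/2$ and $H(s,s)=0$, now gives
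$$
H(s,m)+I_{s,s^*}(\hat x)\ge\frac{z^2}2,\qquad\text{and}\qquad I_{s,s^*}(\hat x)\ge\frac{z^2}2\ \text{ if }s\ge m.\tag{10}
$$

*Step 2: reduction to the plane.* For $y\le z$ put $r(y)=\sqrt{2I_{s(y),s(y)}(x)}$, and let $\Lambda_y$ be the corresponding optimal path. The function
$$
p(s)=\mathbb P\Big(\sum_{j:\,\xi_j>s}f(\xi_j)>X\Big)
$$
is nonincreasing. By Lemma 2 and (7), $p(s_0)\le1/2$ and $p(s(y))\le\bar\Phi(r(y))$ for $y\le z$.

The strong Markov property gives $\mathbb P(T_{m+1}>X)=\mathbb E\,p(\xi_{m+1})$. By (4), $\xi_{m+1}$ is stochastically larger than $s(Z)$, where $Z$ is standard normal. Hence
$$
\mathbb P(T_{M+5}>X)\le\bar\Phi(z)-\tfrac12\big(\Phi(z_0)-\Phi(z)\big)+\mathbb G(\mathcal B),\tag{11}
$$
where $\mathbb G$ is the standard Gaussian measure on $\mathbb R^2$ and $\mathcal B=\{(y,v):y\le z,\ v\ge r(y)\}$. By (10), the points of $\mathcal B$ have norm at least $z$, and those with $y\le0$ have $v\ge z$.

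Call $y\le z$ *regular* if $\Lambda_y(t)\le1.3\,L(t)$ for all $t>s(y)$. Split $\mathcal B$ into $\mathcal B_{\rm reg}$ and $\mathcal B_{\rm irr}$ according to whether the abscissa is regular. As $\bar\Phi+\Phi\bar\Phi=1-\Phi^2$, it suffices by (11) to prove
$$
\mathbb G(\mathcal B_{\rm reg})\le\Phi(z)\bar\Phi(z),\qquad\mathbb G(\mathcal B_{\rm irr})\le\tfrac12\big(\Phi(z_0)-\Phi(z)\big).\tag{12}
$$

*Step 3: a convex comparison curve.* Let $y^*<y\le z$ with $y$ regular. Put $s=s(y)$, $s^*=s(y^*)$, $B=f(s^*)$ and $\bar x=x(s^*)$. For $u\in[s_1,s^*]$ let $K(u)=I_{u,s^*}(\bar x)>0$, with maximizer $\lambda=\lambda(u)$, and put $\sigma^2=\psi_{u,s^*}''(\lambda)$. Since
$$
\psi_{u,s^*}(\lambda)=(s^*-u)(e^{\lambda B}-1)+\psi_{s^*,s^*}(\lambda),
$$
implicit differentiation gives
$$
\lambda'=Be^{\lambda B}/\sigma^2>0,\qquad K'=e^{\lambda B}-1,\qquad K''=B^2e^{2\lambda B}/\sigma^2 .
$$
For $0\le v\le\lambda$ we have $\psi_{u,s^*}''(v)\ge e^{-(\lambda-v)B}\sigma^2$, so (6) gives $K\ge\sigma^2h(\lambda B)/B^2$. By Lemma 1, $2KK''\ge(K')^2$. Thus $\sqrt K$ is increasing and convex. It follows that $\bar r=\sqrt{2K(s(\cdot))}$ is convex on $[y^*,z]$. By (10), every point on or above its graph has norm at least $z$.

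We now compare $r$ with $\bar r$ at $y$ and $y^*$. Put $w=x-\bar x=\int_{(s_1,s^*]}L\,\mathrm dF\ge0$. Using $\lambda(s^*)$ in the supremum that defines $I_{s^*,s^*}(x)$ gives
$$
r(y^*)^2\ge\bar r(y^*)^2+2\lambda(s^*)w.\tag{13}
$$
By (9) and regularity,
$$
\int_{(s^*,\infty)}\Lambda_y\,\mathrm dF=x-\int_{(s,s^*]}\Lambda_y\,\mathrm dF\ge x-1.3w=\bar x-0.3w .
$$
With $g=\min\{f,B\}$, formula (3) gives $H(1,\Lambda_y')\ge\lambda(s)g\Lambda_y'-(e^{\lambda(s)g}-1)$. Integrate over $(s,\infty)$ and use (8) and (9) to obtain
$$
r(y)^2\ge\bar r(y)^2-0.6\,\lambda(s)w.\tag{14}
$$

*Step 4: the regular part.* Take points $P=(y,v)$ and $P^*=(y^*,v^*)$ of $\mathcal B_{\rm reg}$ with $y^*<y$ and the same norm $D\ge z$. We claim that their midpoint has norm at least $z$.

With $\bar r$ as in Step 3, put $\bar v=\bar r(y)$, $\bar v^*=\bar r(y^*)$, $\bar P=(y,\bar v)$ and $\bar P^*=(y^*,\bar v^*)$. By convexity, the midpoint of $\bar P$ and $\bar P^*$ has norm at least $z$. It is therefore enough to show that $v+v^*\ge\bar v+\bar v^*$. Since $\lambda(s)\le\lambda(s^*)$, (13) and (14) give
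$$
v^*\ge\bar v^*,\qquad\bar v^2-v^2\le0.3\big((v^*)^2-(\bar v^*)^2\big).\tag{15}
$$
The case $v\ge\bar v$ is immediate, so suppose $v<\bar v$. After factoring both sides of (15), it suffices to prove
$$
v^*+\bar v^*\le\tfrac{10}3(v+\bar v).\tag{16}
$$
If $y\le0$, then $|y^*|>|y|$. Hence $\bar v^*\le v^*<v$, and (16) holds.

If $0<y\le z$, then $D^2-z^2\le v^2$. By (15), $|\bar P|^2+|\bar P^*|^2\le2D^2$. The parallelogram law gives $|\bar P-\bar P^*|^2\le4(D^2-z^2)\le4v^2$, so $\bar v^*\le\bar v+2v$. Since $|\bar P^*|\ge z$, we also have
$$
(v^*)^2\le(\bar v^*)^2+D^2-z^2\le(\bar v+2v)^2+v^2\le(\bar v+2.5v)^2 .
$$
Thus $v^*+\bar v^*\le2\bar v+4.5v\le3.25(v+\bar v)$. This proves (16) and the claim.

Put $\alpha=\arccos(z/D)$. By the claim, the polar angles of any two points of $\mathcal B_{\rm reg}$ on the circle of radius $D$ differ by at most $2\alpha$. By Step 2, these angles lie in $[\alpha,\pi/2+\alpha]$. They therefore form a set of measure at most $\min(2\alpha,\pi/2)$.

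The quadrant $\{y\le z,\ v\ge z\}$ meets the same circle in the angles $[\max(\alpha,\pi/2-\alpha),\,\pi/2+\alpha]$. This interval has length exactly $\min(2\alpha,\pi/2)$. Integrating over $D$ gives the first inequality in (12).

*Step 5: the irregular part.* Put $\ell_1=\ell(s_1)$ and $\beta=\omega(\ell_1)/\sqrt m$. By Lemma 1, $\beta z=\ell_1$ and $\beta^2\le(2+\ell_1)/10$.

Let $y\le z$ be irregular, and put $s=s(y)$ and $\delta=R(s)-m\ge0$. For $k\in[m,R(s)]$ we have $\log(k/s)\le\ell(s)\le\ell_1$, so $\partial_k\zeta(s,k)\le\beta$. Hence
$$
z-y=\zeta(s,R(s))-\zeta(s,m)\le\beta\delta.\tag{17}
$$
Choose $t>s$ with $\Lambda_y(t)>1.3\,L(t)$. Write $1.3\,L(t)=A+d$, where $A=R(t)-m$ and $d=0.3A+2.6$. By (9) and a direct computation,
$$
\frac{r(y)^2}2\ge H(t-s,A+d)=H(t-s,A)+H(A,A+d)+d\log\frac A{t-s}.
$$
We bound the three terms in turn. Subadditivity gives $H(t-s,A)\ge(z^2-y^2)/2$. Taking $u=1/2$ in (3), and using $e^{1/2}<1.65$, gives $H(A,A+d)\ge1.3$. For the last term, Lemma 1 gives
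$$
A-\delta\ge(t-s)R'(t)\ge(t-s)e^{\ell(t)/2},\qquad\ell(t)\ge\frac{m\ell_1}{m+A}.
$$
As $m\ge5$, we have $dm\ge1.5(m+A)$, and so
$$
d\log\frac A{t-s}\ge d\Big(\frac\delta A+\frac{m\ell_1}{2(m+A)}\Big)\ge0.3\,\delta+0.75\,\ell_1 .
$$
Together with (17), these bounds yield
$$
\frac{y^2+r(y)^2}2\ge\frac{z^2}2+1.3+0.75\,\ell_1+\frac{0.3(z-y)}\beta .
$$
Use $\bar\Phi(r)\le\frac12e^{-r^2/2}$ and integrate over $y\le z$:
$$
\mathbb G(\mathcal B_{\rm irr})\le\frac{\beta\varphi(z)}2\,\frac{e^{-1.3}}{0.3}\,e^{-0.75\ell_1}\le0.91\,\frac{\beta\varphi(z)}2\,e^{-0.75\ell_1}.\tag{18}
$$

On the other hand, for $k\in[m-1,m]$ we have $\log(k/s_0)\ge\ell(s_0)\ge\ell_1$, so $\partial_k\zeta(s_0,k)\ge\beta$. Thus $z_0\ge z+\beta$. By Jensen's inequality,
$$
\Phi(z_0)-\Phi(z)\ge\beta\varphi(z)\int_0^1e^{-\ell_1u-\beta^2u^2/2}\,\mathrm du\ge\beta\varphi(z)e^{-\ell_1/2-\beta^2/6}\ge0.96\,\beta\varphi(z)e^{-0.52\ell_1}.
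$$
Comparison with (18) gives the second inequality in (12). $\square$

### 3.3 The Superposed Gamma Process

Theorem 1 concerns the worst CRM. The next lower bound limits what can be gained for any particular one.

**Proposition 3** *For every CRM and every $M\ge0$, we have $\mathbb P\big(T_M\ge\int_{M+1}^\infty f\big)\ge1/2$.*

*Proof* We may assume $B=f(M+1)>0$. Let $Y$ be the sum (5) for $g=\min\{f,B\}$, and let $\sigma^2$ be its variance. Then $T_M\ge Y-MB$ and $\mathbb EY=(M+1)B+\int_{M+1}^\infty f$. So it suffices to show that $\mathbb P(Y<\mathbb EY-B)\le1/2$. For $\sigma\le B$ this follows from Cantelli's inequality. For $\sigma>B$ the probability is at most $\bar\Phi(B/\sigma)+0.31B/\sigma$. This is at most $1/2$, since $\Phi(u)-1/2\ge0.34u$ on $[0,1]$. $\square$

By Lemma 1, the bound in Proposition 2 satisfies
$$
X=\int_{b_M}^\infty fR'\le\frac M{b_M}\int_{b_M}^\infty f.\tag{19}
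$$
Suppose $M-z\sqrt M\ge1$. Then, for every CRM, the error left by $\lfloor b_M\rfloor-1\ge M-z\sqrt M-2$ jumps is at least $(1-z/\sqrt M)X$ with probability at least $1/2$.

The superposed gamma process [16] with integer parameter $\eta\ge1$ has $N(v)=a\sum_{k=1}^\eta E_1(kv)$, where $E_1$ is the exponential integral. Let $\gamma$ be Euler's constant.

**Corollary 1** *Consider the superposed gamma process, and put $\theta=a\eta$ and $G=(\eta!)^{1/\eta}$. If $z\ge0$ and $M_z=M-z\sqrt M\ge\theta$, then*
$$
\mathbb P\Big(T_{M+5}\le\frac M{M_z}\,\frac\theta G\,e^{-M_z/\theta}\Big)\ge\Phi(z)^2 .
$$
*For every $M\ge0$,*
$$
\mathbb P\Big(T_M\ge\frac\theta G\,e^{-\gamma-(M+1)/\theta}\Big)\ge\frac12 .
$$

*Proof* The identity $E_1(u)+\gamma+\log u=\int_0^u(1-e^{-v})v^{-1}\,\mathrm dv$ gives
$$
0\le\frac{N(v)}\theta+\gamma+\log(Gv)\le\frac{(\eta+1)v}2 .
$$
The left inequality implies $f(t)\ge e^{-\gamma-t/\theta}/G$, and the second claim follows from Proposition 3.

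Now let $t\ge\theta$ and $v=e^{-t/\theta}/G$. Since $G\ge(\eta+1)/e$, we have $(\eta+1)v/2\le1/2<\gamma$. Hence $N(v)\le t$ and $f(t)\le e^{-t/\theta}/G$. The first claim follows from Proposition 2, (19) and $b_M\ge M_z$. $\square$

The rate $1/\theta$ in the exponent is thus optimal, whereas the rate in [3, Proposition 1] is $\epsilon/(2e\theta)$. For example, take $a=1$ and $\eta=10$, and ask for an error of at most $0.01$ with probability $0.95$. The formula in [3] requires about $12{,}000$ jumps. Corollary 1, with $z=1.96$, shows that $79$ jumps suffice and that $47$ do not.

*Remark* A closed form of this kind needs some condition linking $M$ and $\eta$. Fix $a$ and $M$. Since $f(M+1)$ increases with $\eta$,
$$
\int_{M+1}^\infty f=a\sum_{k=1}^\eta\frac{1-e^{-kf(M+1)}}k\longrightarrow\infty\qquad\text{as }\eta\to\infty .
$$
The bound in [3, Proposition 1] never exceeds $2e^3a/\epsilon$. By Proposition 3, it therefore fails for fixed $\epsilon<1/2$ once $\eta$ is large enough. The inequality $E_1(u)\le1-\log u$ used in its proof does not hold for $u\ge e$. Inequality (2) requires no such condition.
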